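\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\se}{\mathsf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ec}{\eta_{\rm crit}}
\newcommand{\ems}{\eta_{\rm ms}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}\ }
\DeclareMathOperator{\tr}{tr}

\title{Large Spikes without Replacement:\\ Data Order and the Catapult Phase of Stochastic Gradient Descent}
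\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large loss spikes of stochastic gradient descent are studied for two-layer ReLU networks of width $n$ with multivariate inputs, when the training set is read in epochs. The order of the data is shown to decide whether spikes are rare or typical. Under random reshuffling, from the onset of the catapult phase up to the mean-square stability threshold, the loss reaches order $n$ with polynomially small probability. For large datasets, the exponent is that of independent sampling. If the data are shuffled only once, the probability is instead bounded below, uniformly in large widths and sample sizes, throughout the catapult phase. This is proved in the plane, and in every dimension when a positive fraction of the examples is duplicated. If a list of distinct examples is reversed after each epoch, the probability tends to one.
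\end{abstract}

\section{Introduction}

The training loss of a neural network is often interrupted by short, tall spikes. For full-batch gradient descent, the catapult mechanism \cite{LBD} explains how such a spike carries a wide network out of the lazy regime. Experiments \cite{ZLR} suggest that the spikes of stochastic gradient descent (SGD) have the same origin, and that they promote feature learning.

Gess and Heydecker \cite{GH} gave a rigorous theory for a univariate network of width $n$. While that network is lazy, each sample multiplies the prediction by a factor $1-h$, where $h$ is the learning rate times the curvature seen by the sample. The catapult phase begins once $h>2$ is possible. Even when the log-drift $G=\EE\log|1-h|$ is negative, which they call the \emph{deflationary} regime, a large spike occurs with probability $n^{-\vartheta_0/2+o(1)}$, where
\begin{equation}\label{eq:theta0}
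\EE|1-h|^{\vartheta_0}=1,\qquad \vartheta_0>0.
\end{equation}

This theory assumes independent draws, whereas a finite dataset is usually read in epochs, without replacement. In the scalar model this change removes the effect. The factors commute, so every epoch multiplies the prediction by the same number, whatever the order. If $G<0$, the prediction therefore stays bounded independently of $n$. One might conclude that the polynomial law is an artefact of sampling with replacement. We ask:
\[
\text{\emph{Do large spikes survive when the data are read in epochs, and does the order matter?}}
\]
For networks with multivariate inputs, both answers are yes. Such a network has a separate degree of freedom for each example, and these carry a record of a spike from one epoch to the next.

\subsection{Contribution}

We treat two-layer ReLU networks with standard Gaussian initialisation, rotation-invariant inputs and arbitrary labels. The results may be summarised as follows.
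\begin{enumerate}
\item Random reshuffling on a large dataset is stable at every learning rate below the mean-square threshold of independent sampling. In this range it inherits the stability of all moments below the spike exponent (Theorem \ref{thm:upper}).
\item Large spikes nevertheless remain polynomially likely under random reshuffling, with the matching exponent (Theorem \ref{thm:lower}).
\item If the data are shuffled once, the polynomial law fails. Throughout the catapult phase, the epoch map is unstable with a probability that does not vanish as the dataset grows (Theorem \ref{thm:once}). We prove this for planar inputs, and in any dimension if a positive fraction of the examples appears twice.
\item Reading a list of distinct examples alternately forwards and backwards makes a large spike typical throughout the catapult phase. This follows from a classical identity (Proposition \ref{prop:flip}).
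\end{enumerate}
Points 1 and 3 hold for the same data and the same learning rates. They separate the two standard ways of shuffling by stability itself, and not only by a rate of convergence.

\subsection{The Model \& Main Results}

For inputs $X\in\RR^D$, $D\ge2$, consider
\[
F(\Theta;X)=\frac1{\sqrt n}\sum_{r=1}^n a_r\sigma(w_r\cdot X),\qquad \sigma(z)=\max(z,0),
\]
with all parameters initialised as independent standard Gaussians. A step on the example $(X,y)$ is
\begin{equation}\tag{SGD}
\Theta\longmapsto\Theta-\eta\,(F(\Theta;X)-y)\,\nabla_\Theta F(\Theta;X).
\end{equation}

\begin{assumption}\label{ass}
The inputs $X_1,\dots,X_m$ are independent copies of $s\omega$. Here $\omega$ is uniform on the unit sphere, $s\ge0$ is independent of $\omega$, and $s^2$ has a bounded density with support $[0,s_\star^2]$. The labels are arbitrary and are fixed before initialisation. Independently, each example appears in the \emph{training list} twice with probability $\varrho\in[0,1)$, and once otherwise.
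\end{assumption}

The uniform law on a ball is an example, and $\varrho=0$ is the usual independent sample. An epoch reads the list once. Under \emph{random reshuffling}, each epoch uses a fresh uniform order. Under \emph{shuffle-once}, one uniform order is used forever. Under \emph{flip-flop}, one order and its reverse alternate.

Let $\ell$ be the mean squared error on the list. For a small constant $\zeta>0$, a \emph{large spike} is the event
\[
\mathcal S_n=\{\ell(\Theta(t))\ge\zeta n\text{ for some }t\ge0\}.
\]
The neural tangent kernel (NTK) \cite{JGH} is $ss'\kappa(\omega\cdot\omega')$, where
\begin{equation}\label{eq:kappa}
\kappa(\cos\beta)=\frac{\sin\beta+2(\pi-\beta)\cos\beta}{2\pi},\qquad 0\le\beta\le\pi.
\end{equation}
Write $\kappa(\omega\cdot\omega')=\ip{\phi(\omega)}{\phi(\omega')}$ with unit vectors $\phi(\omega)$ whose span is dense in a Hilbert space $H$. The \emph{feature} of an input is $x=\sqrt h\,\phi(\omega)$, where $h=\eta s^2$. In the lazy regime, a step acts on the error $v\in H$ by
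\[
A(x)v=v-\ip xv\,x.
\]
The onset of the catapult phase and the mean-square threshold are
\[
\ec=\frac2{s_\star^2}\ <\ \ems=\frac{2\,\EE s^2}{\EE s^4}.
\]
To define the spike exponent of independent sampling, take independent features $x_t=\sqrt{h_t}\,\phi_t$, $t\ge0$, and put
\begin{equation}\label{eq:theta}
R_t=\ip{\phi_t}{A(x_{t-1})\cdots A(x_1)\phi_0},\qquad
\vartheta=-\lim_{M\to\infty}\frac{\log\PP(\sup_{t\ge1}|R_t|>M)}{\log M}.
\end{equation}
Lemma \ref{lem:exponent} shows that $\vartheta$ exists and is finite for $\eta>\ec$, and that $\vartheta\ge\vartheta_0>2$ if also $\eta<\ems$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\eta>\ec$. In each case below, $\zeta>0$ is any sufficiently small constant, which may depend on the data and on $\delta$ but not on $n$.
\begin{enumerate}[label=\alph*)]
\item \emph{[Random Reshuffling]} Let $\eta<\ems$ and $\delta>0$. With probability tending to one as $m\to\infty$, the dataset is such that
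\[
n^{-\vartheta/2-\delta}\le\PP(\mathcal S_n)\le n^{-\vartheta/2+\delta}\qquad\text{for all large }n.
\]
Here $\PP$ refers to the initialisation and the shuffles. The lower bound also holds for $\eta\ge\ems$.
\item \emph{[Shuffle-Once]} Suppose that $D=2$ or $\varrho>0$. There is $q>0$ such that, for all large $m$, with probability at least $q$ the dataset and its order are such that
\[
\PP(\mathcal S_n)\to1\qquad\text{as }n\to\infty.
\]
Here $\PP$ refers to the initialisation.
\item \emph{[Flip-Flop]} Let $\varrho=0$. For almost every dataset containing an example with $h>2$, and for every order, $\PP(\mathcal S_n)\to1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
We record the limits of the statement. The width is taken large after the dataset is fixed, and the network is not followed after the spike. We prove no upper bound in a) for $\eta\ge\ems$. The constant $q$ obtained in b) is small. We expect b) to hold also for $D\ge3$ and $\varrho=0$, but have not proved it.
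\end{remark}

We now explain the mechanisms. Let $B$ be the product of the operators $A(x)$ over one epoch, and let $r_t$ be the residual met at step $t$. Then $Bv-v=-\sum_t r_tx_t$. If the features are linearly independent, a large $r_t$ cannot be cancelled later in the epoch, because $x_t$ is not used again. A rare stretch of samples can thus gain a factor exponential in $m$, and the rest of the epoch takes back only a polynomial factor. This gives the lower bound in a).

Under shuffle-once, the record left by a spike can feed the very stretch that produced it. Consider $k$ consecutive samples with similar directions and $h>2$. They amplify a residual at the first sample by about $(h-1)^k$. If the first and last directions nearly coincide, part of the output returns as input in later epochs, and the loop can be unstable. There are about $m$ places for such a stretch, and the coincidence has probability about $1/m$ at each. This is why $q$ does not decay with $m$.

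\paragraph{Key Challenges of a Rigorous Proof.}
For the upper bound in a), the kernel has no spectral gap uniform in $m$. Every error made in comparing with independent sampling must therefore be paid for by the dissipation of the particular vector $v$. Moreover, the unread samples eventually stop resembling the population, and an atypical remainder can cause exponential growth. We control atypical remainders by the method of types, and the last few steps by a shift in time.

For b), the operator $B$ is not normal and its eigenvalues accumulate near $1$. We avoid estimating its resolvent. Instead we show that, for most lists, two short strings of extra samples give characteristic polynomials of opposite sign at some point $\mu>1$.

\subsection{Implications for Curriculum Learning}

Two curricula that encourage spikes are proposed in \cite{GH}: repeating each draw about $\log n$ times, and tilting the sampling law by curvature-dependent weights. Theorem \ref{thm:main} shows that the order alone is enough. Flip-flop uses each example once per epoch, needs no estimate of the curvature, and triggers a spike as soon as one example has $h>2$. If spikes are unwanted, the theorem gives a reason to reshuffle. Removing duplicates does not suffice in general, as the planar case of b) shows.

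\paragraph{Organisation of the Paper.}
An example and a discussion of the literature complete this section. Section \ref{sec:prelim} treats independent sampling. Sections \ref{sec:upper} and \ref{sec:lower} give the two bounds for random reshuffling, and Section \ref{sec:fixed} treats fixed orders. These sections concern the operator $B$. Section \ref{sec:width} passes to the network and proves Theorem \ref{thm:main}.

\subsection{An Example of the Theorem}

Let the inputs be uniform on the unit disc, with $\varrho=0$. Then $s^2$ is uniform on $[0,1]$, so $\ec=2$ and $\ems=3$. Equation \eqref{eq:theta0} reads
\[
1+(\eta-1)^{\vartheta_0+1}=\eta(\vartheta_0+1).
\]
At $\eta=2.5$ we find $G\approx-0.76$ and $\vartheta_0\approx5.86$, well inside the deflationary regime. For large datasets and widths, a large spike has probability at most $n^{-2.9}$ under random reshuffling. Averaged over data and order, it has probability at least $q/2$ under shuffle-once. Under flip-flop its probability is close to one.

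\subsection{Literature Review and Discussion}

\paragraph{\em Spikes and stability under independent sampling.}
The closest work is \cite{GH}, from which we take the question, the scale of a large spike and the exponent $\vartheta_0$. Mean-square stability of minima is studied in \cite{WME}, and almost sure stability through Lyapunov exponents in \cite{CE}. Exponents of the type \eqref{eq:theta} go back to Kesten \cite{Kes}, and describe the stationary tails of SGD \cite{GSZ,DM}. For infinite spectra, \cite{VKY} analyses the second moment through a renewal equation. All of these works use independent draws.

\paragraph{\em Sampling without replacement.}
The standard theory, for example \cite{MKR}, uses steps small enough that no single update expands, and so stays below the catapult phase. In that range fixed orders perform well. It was conjectured in \cite{YSJ} that shuffle-once beats reshuffling for small steps. It is the best of the orders compared in \cite{DABR} for the Kaczmarz method on isotropic data, and reversing alternate epochs accelerates convergence on quadratics \cite{RLP}. Theorem \ref{thm:main} gives the opposite ranking in the catapult phase. Divergence of shuffle-once was found in \cite{WYS} for networks with batch normalisation, where fixed batches change the objective. Here all orders share the same interpolating minima.

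\paragraph{\em Methods.}
An epoch is a sweep of successive over-relaxation for the Gram matrix. The identity behind Proposition \ref{prop:flip} is the one used in the Ostrowski--Reich theorem; see \cite{Var}. Martingale decompositions of random matrix products, as in Lemma \ref{lem:window}, are standard; see \cite{HNTW}. The counting in Section \ref{sec:fixed} resembles the planting of short cycles in random graphs, whose effect on characteristic polynomials is described in \cite{Cos}. The kernel estimate in Section \ref{sec:width} follows the familiar argument of \cite{DZPS}.

\section{Preliminaries}\label{sec:prelim}

Fix $\eta>\ec$ and put $h_\star=\eta s_\star^2>2$. Let $\nu$ be the law of a feature, and $\cX\subset H$ its support. Since $\|\phi(\omega)-\phi(\omega')\|^2\le C|\omega-\omega'|$, the set $\cX$ is compact, and can be cut into at most $C\varepsilon^{-2D}$ cells of diameter at most $\varepsilon$. Until Section \ref{sec:width}, constants do not depend on the size of the dataset.

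For a sequence $x_1,x_2,\dots$ in $\cX$, write $A_t=A(x_t)$, $U_{u,t}=A_t\cdots A_{u+1}$ and $U_t=U_{0,t}$. We use the identities
\begin{gather}
\|A(x)v\|^2=\|v\|^2+(\|x\|^2-2)\ip xv^2,\label{eq:energy}\\
v-U_tv=\sum_{u\le t}\ip{x_u}{U_{u-1}v}\,x_u=\sum_{u\le t}\ip{x_u}v\,U_{u,t}x_u.\label{eq:tele}
\end{gather}
The training list has length $N\in[m,2m]$, and its epoch operator is $B=U_N$. Let $H_m$ be the span of its $m$ distinct features, and $\lambda_m$ the least eigenvalue of their Gram matrix. An example listed only once is called a \emph{single}.

We realise all datasets as initial segments of one infinite sequence. Almost surely, the empirical measure of the list converges weakly to $\nu$, and the part carried by singles converges to $\frac{1-\varrho}{1+\varrho}\nu$.

\begin{lemma}\label{lem:gram}
The vectors $\phi(\omega)$ of pairwise non-parallel directions are linearly independent. Almost surely, $\lambda_m\ge m^{-C}$ for all large $m$.
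\end{lemma}
\begin{proof}
With $z=\omega\cdot\omega'$ and $w$ standard Gaussian,
\[
\kappa(z)=\EE[\sigma(w\cdot\omega)\sigma(w\cdot\omega')]+\frac z4+\frac{z\arcsin z}{2\pi}.
\]
The coefficient of $z^{2k}$ in $z\arcsin z$ is at least $ck^{-3/2}$, and every power of $z$ is a positive semidefinite kernel. Hence, as quadratic forms,
\[
\big(\kappa(\omega_i\cdot\omega_j)\big)_{ij}\ \ge\ ck^{-3/2}\big((\omega_i\cdot\omega_j)^{2k}\big)_{ij}.
\]
The last matrix is at least $I/2$ once its off-diagonal entries are at most $1/(2m)$. This proves the first claim. By Borel--Cantelli, for large $m$ we have $(\omega_i\cdot\omega_j)^2\le1-m^{-10}$ and $h_i\ge m^{-3}$ for all $i\ne j$ up to $m$. Taking $k=m^{11}$ proves the second.
\end{proof}

\begin{lemma}[The Exponent of Independent Sampling]\label{lem:exponent}
Let the $x_t$ be independent with law $\nu$.
\begin{enumerate}[label=\roman*)]
\item The limit \eqref{eq:theta} exists and is finite. For all $\theta>\vartheta$ and $C<\infty$, there are $T$ and $\Lambda>1$ with $\PP(|R_T|>2\Lambda)\ge C\Lambda^{-\theta}$.
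\item If $\eta<\ems$, then $\vartheta\ge\vartheta_0>2$, and $\sup_{x\in\cX}\EE\|U_tx\|^p\to0$ for every $0<p<\vartheta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By rotation invariance, none of the probabilities or moments below depends on $\phi_0$.

\step{1. Supermultiplicativity}
Let $P_T(M)=\PP(\max_{t\le T}|R_t|>M)$. This is positive for large $T$: take all directions close together and all $h_t$ close to $h_\star$.

Let $u$ be the first time with $|R_u|>M$. Let $t>u$ be the first time at which $R'_t=\ip{\phi_t}{U_{u,t-1}\phi_u}$ exceeds $M'$ in modulus. Neither time depends on $h_u$, and $R_t$ is an affine function of $h_u$ with slope $-R_uR'_t$. Since $h_u$ has a bounded density, there is a constant $c>0$ such that $|R_t|>cMM'$ with conditional probability at least $1/2$. Thus $\tilde P_T(M)=\frac12P_T(M/c)$ satisfies
\[
\tilde P_{T+T'}(MM')\ge\tilde P_T(M)\tilde P_{T'}(M').
\]
Fekete's lemma and monotonicity in $M$ give a finite limit in \eqref{eq:theta}.

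For $\vartheta<\theta'<\theta$, choose $M_0>1$ and $T_0$ with $\tilde P_{T_0}(M_0)\ge M_0^{-\theta'}$. For each $j$, some $T\le jT_0$ then has $\PP(|R_T|>M_0^j/c)\ge M_0^{-j\theta'}/(jT_0)$. Taking $j$ large proves i).

\step{2. Comparison with the Scalar Model}
The condition $\eta<\ems$ says that $\EE(1-h)^2<1$. It implies $\vartheta_0>2$ and $\EE h<2$. For a unit vector $v$, put $a=\ip{\phi_1}v^2$. By convexity,
\[
\|A_1v\|^{\vartheta_0}=\big(1-a+a(1-h_1)^2\big)^{\vartheta_0/2}\le1-a+a|1-h_1|^{\vartheta_0}.
\]
So $\|U_t\phi_0\|^{\vartheta_0}$ is a supermartingale, and the maximal inequality gives $\vartheta\ge\vartheta_0$.

\step{3. Decay of Moments}
Put $\xi_t=h_t(h_t-2)$, so that $\EE\xi_t<0$ and $\|U_t\phi_0\|^2=1+\sum_{u\le t}\xi_uR_u^2$. In particular $\sum_u\EE R_u^2<\infty$. Let $\bar A=\EE A_1$. The operator $I-\bar A$ is positive and injective, with norm at most $\EE h<2$, so $\bar A^t\phi_0\to0$. The decomposition
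\[
U_t\phi_0=\bar A^t\phi_0+\sum_{u\le t}\bar A^{t-u}(A_u-\bar A)U_{u-1}\phi_0
\]
is orthogonal in $L^2$. Therefore
\[
\EE\|U_t\phi_0\|^2\le\|\bar A^t\phi_0\|^2+h_\star^2\sum_{u\le t}\|\bar A^{t-u}\phi_0\|^2\,\EE R_u^2\longrightarrow0.
\]
Next choose $a_0>0$ with $\EE e^{a\xi_1}\le1$ for $0\le a\le a_0$. Then $\exp\big(a_0M^{-2}\sum_{u\le t}\xi_uR_u^2\mathbf 1_{|R_u|\le M}\big)$ is a supermartingale, and so
\[
\PP\Big(\sup_t\|U_t\phi_0\|^2>1+M^2\log^2M\Big)\le\PP\Big(\sup_t|R_t|>M\Big)+e^{-a_0\log^2M}.
\]
Thus $\sup_t\|U_t\phi_0\|\in L^p$ for $p<\vartheta$, and dominated convergence proves ii).
\end{proof}

\section{Random Reshuffling: The Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\eta<\ems$ and $2\le p<\vartheta$. There is $c>0$ with the following property. Take any sequence of lists in $\cX$ whose lengths $N$ tend to infinity and whose empirical measures converge weakly to $\nu$. For large $N$, the epoch operator of a uniform order satisfies
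\[
\EE\|Bv\|^p\le\|v\|^p-c\,\|v\|^{p-2}\,\frac1N\sum_{t=1}^N\ip{x_t}v^2\qquad\text{for all }v\in H.
\]
\end{theorem}

Fix $p'\in(p,\vartheta)$. We begin with two lemmas. The first shows that independent sampling contracts over a window of fixed length, and that this persists when $\nu$ is perturbed. We write $\EE_{\nu'}$ for independent sampling from $\nu'$.

\begin{lemma}[Contraction over a Window]\label{lem:window}
There are $T$, $c>0$ and a weak neighbourhood $\cV$ of $\nu$ among probability measures on $\cX$ such that, for $\nu'\in\cV$, $\theta\in\{p,p'\}$ and $v\in H$,
\[
\EE_{\nu'}\|U_Tv\|^\theta\le\|v\|^\theta-c\,\|v\|^{\theta-2}\int\ip xv^2\,\nu'(dx).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:exponent}, choose $d_t\downarrow0$ with $\sup_x\EE_\nu\|U_tx\|^{p'}<d_t^{p'}$. Put $c_0=(2-\EE h)/2$. Given $T$, let $\cV$ consist of those $\nu'$ which obey the same bounds for $t\le T$ and have $\int\|x\|^2d\nu'<2-c_0$. By compactness of $\cX$, this is a neighbourhood of $\nu$.

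Let $\|v\|=1$ and $\bar A=\EE_{\nu'}A_1$. Put $L_u=\int\ip x{\bar A^{u-1}v}^2d\nu'$ and $L=\sum_{u\le T}L_u$. Since $0\le I-\bar A\le2-c_0$, the sequence $L_u$ is non-increasing and
\begin{equation}\label{eq:mean}
\|\bar A^Tv\|^2\le1-c_0L.
\end{equation}
In particular $L\le1/c_0$. Now write
\[
U_Tv=\bar A^Tv+Y,\qquad Y=\sum_{u=1}^TY_u,\qquad Y_u=U_{u,T}(A_u-\bar A)\bar A^{u-1}v.
\]
The $Y_u$ are martingale differences when time is read backwards. Their conditional variances satisfy
\[
V_u:=\EE\big[\|Y_u\|^2\,\big|\,x_{u+1},\dots,x_T\big]\le\int\|U_{u,T}x\|^2\ip x{\bar A^{u-1}v}^2\,\nu'(dx).
\]
Also $\EE\|Y_u\|^\theta\le Cd_{T-u}^\theta L_u$, because $|\ip x{\bar A^{u-1}v}|\le\sqrt{h_\star}$. The Rosenthal--Burkholder inequality in Hilbert space \cite{Pin} states that, for $\theta\ge2$,
\[
\EE\|Y\|^\theta\le C_\theta\,\EE\Big(\sum_uV_u\Big)^{\theta/2}+C_\theta\sum_u\EE\|Y_u\|^\theta.
\]
By Jensen's inequality, the first expectation on the right is at most $L^{\theta/2-1}\sum_ud_{T-u}^\theta L_u$. Hence, with $C$ independent of $T$,
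\[
\EE\|Y\|^2+\EE\|Y\|^\theta\le C\sum_{u=1}^Td_{T-u}^2L_u\le CL\cdot\frac1T\sum_{t<T}d_t^2.
\]
The last step is Chebyshev's sum inequality, since $d_{T-u}$ increases in $u$ and $L_u$ decreases. As $Y$ is centred, Taylor's formula gives
\[
\EE\|U_Tv\|^\theta\le\|\bar A^Tv\|^\theta+C\big(\EE\|Y\|^2+\EE\|Y\|^\theta\big).
\]
For $T$ large, \eqref{eq:mean} bounds this by $1-c_0L/2\le1-c_0L_1/2$.
\end{proof}

We now fix $T$ and $\cV$. The second lemma is a rough bound that remains valid as the list runs out.

\begin{lemma}[Subexponential Growth]\label{lem:rough}
Let a list of length $N$ have empirical measure $\nu'\in\cV$. Order it uniformly and put $Z=\max_{0\le u\le t\le N}\|U_{u,t}\|$. Then $\EE Z^{p'}\le C\exp(N^{1-\beta})$, where $\beta=1/(9D)$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:window} gives $\EE_{\nu'}\|U_tv\|^{p'}\le C\|v\|^{p'}$ for all $t$. By the second identity in \eqref{eq:tele}, the operator norm then satisfies
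\begin{equation}\label{eq:linear}
(\EE_{\nu'}\|U_t\|^{p'})^{1/p'}\le C(1+t).
\end{equation}
Cut $\cX$ into $J\le C\sqrt N$ cells of diameter at most $\varepsilon=N^{-1/(4D)}$. Let $x_1',\dots,x_N'$ be independent with law $\nu'$. The event that they have the same cell counts as the list has probability at least $(N+1)^{-J}$, since these counts are the most likely ones. Conditionally on this event, we can couple the $x_t'$ with a uniform order so that $x_t$ and $x_t'$ always lie in the same cell.

Then $\|A_t-A_t'\|\le C\varepsilon$. Expanding the product gives
\[
\|U_t\|\le\sum_{k\ge0}(C\varepsilon)^k\sum_{0=u_0<u_1<\dots<u_{k+1}=t+1}\ \prod_{i=0}^k\|U'_{u_i,u_{i+1}-1}\|.
\]
Without the conditioning, the factors in each product are independent. By \eqref{eq:linear}, the right-hand side then has $L^{p'}$ norm at most
\[
\sum_{k\le t}C(C\varepsilon)^k\binom{t+k+1}{2k+1}\le CN\exp(CN\sqrt\varepsilon).
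\]
The conditioning costs a factor $(N+1)^J$ in the $p'$-th moment, and the maximum over $u,t$ costs $(N+1)^2$. Since $N\sqrt\varepsilon=N^{1-1/(8D)}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $v_t=U_tv$, let $\cF_t$ record the first $t$ entries, and let $\nu_t$ be the empirical measure of the unread entries. Define
\[
\cE_t=\|v_t\|^{p-2}\int\ip x{v_t}^2\,\nu_t(dx),\qquad e_t=\EE\,\cE_t,\qquad\se=\sum_{t<N}e_t.
\]
By \eqref{eq:energy},
\begin{equation}\label{eq:onestep}
\big|\|v_{t+1}\|^p-\|v_t\|^p\big|\le C_1\|v_t\|^{p-2}\ip{x_{t+1}}{v_t}^2,
\end{equation}
and the right-hand side has conditional mean $C_1\cE_t$. Let $K$ be a large constant, to be fixed in Step 2.

\step{1. Windows with a Typical Remainder}
Suppose that $\nu_t\in\cV$ and $N-t\ge K$. Draw $T$ unread entries with replacement, apply them to $v_t$, and let $\Delta$ be the change in the $p$-th power of the norm. By \eqref{eq:tele} and \eqref{eq:onestep}, $|\Delta|\le C\|v_t\|^{p-2}\sum_x\ip x{v_t}^2$, summed over the draws. Given any one draw, the probability of a repeated entry is at most $T^2/K$. Repeats therefore contribute at most $C\cE_t/K$ in modulus to the mean of $\Delta$.

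Conditioning on no repeat gives sampling without replacement. Also, \eqref{eq:tele} gives $\EE[\cE_u|\cF_t]\le C\cE_t$ for $t\le u<t+T$. So Lemma \ref{lem:window} yields $c_1>0$, independent of $K$ once $K$ is large, with
\begin{equation}\label{eq:drift}
\EE\big[\|v_{t+T}\|^p\,\big|\,\cF_t\big]\le\|v_t\|^p-c_1\sum_{u=t}^{t+T-1}\EE[\cE_u|\cF_t].
\end{equation}

\step{2. Atypical Remainders}
Choose finitely many continuous functions $f_i$ on $\cX$ such that, with ${\rm d}(\nu',\nu'')=\max_i|\nu'(f_i)-\nu''(f_i)|$, we have $\{{\rm d}(\cdot,\nu)\le3\}\subset\cV$. In this step we assume only that ${\rm d}(\nu_0,\nu)\le2$ and $N\ge3K$.

Choose multiples of $T$, $0=t_0<\dots<t_J$, such that the sizes $N_j=N-t_j$ satisfy
\[
N_j/3\le N_{j+1}\le N_j/2,\qquad K\le N_J<3K.
\]
Call stage $j<J$ \emph{bad} if ${\rm d}(\nu_t,\nu_{t_j})>N_j^{-\beta/4}$ for some $t\in[t_j,t_{j+1}]$. Hoeffding's inequality holds for sampling without replacement \cite{Hoe}, and gives
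\[
\PP(\text{stage $j$ is bad}\,|\,\cF_{t_j})\le CN_j\exp(-cN_j^{1-\beta/2}).
\]
By \eqref{eq:tele}, $\sum_{t\ge t_j}\cE_t\le CN_j^3Z_j^p\cE_{t_j}$, where $Z_j$ is the variable of Lemma \ref{lem:rough} for the entries after $t_j$. On $\{\nu_{t_j}\in\cV\}$, H\"older's inequality therefore gives
\begin{equation}\label{eq:bad}
\EE\Big[\mathbf 1_{\text{stage $j$ is bad}}\sum_{t\ge t_j}\cE_t\,\Big|\,\cF_{t_j}\Big]\le CN_j^4\exp\big(N_j^{1-\beta}-cN_j^{1-\beta/2}\big)\,\cE_{t_j}.
\end{equation}

Let $\tau$ be the first multiple of $T$ with $\nu_\tau\notin\cV$, capped at $t_J$. Split $\se=\se_1+\se_2+\se_3$, where
\[
\se_1=\EE\sum_{t<\tau}\cE_t,\qquad
\se_2=\EE\Big[\mathbf 1_{\tau<t_J}\sum_{t\ge\tau}\cE_t\Big],\qquad
\se_3=\EE\Big[\mathbf 1_{\tau=t_J}\sum_{t\ge\tau}\cE_t\Big].
\]
For large $K$ we have $\sum_jN_j^{-\beta/4}\le1$. So if $\tau<t_J$, there is a first bad stage $j$, and it has $t_j\le\tau$ and $\nu_{t_j}\in\cV$. By \eqref{eq:bad}, we can fix $K$ so that
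\begin{equation}\label{eq:e2}
\se_2\le\frac{c_1}{4(c_1+C_1)}\,\se.
\end{equation}
Optional stopping in \eqref{eq:drift}, followed by \eqref{eq:onestep}, gives
\begin{equation}\label{eq:balance}
\EE\|v_\tau\|^p\le\|v\|^p-c_1\se_1,\qquad
\EE\|v_N\|^p\le\|v\|^p-c_1\se+(c_1+C_1)(\se_2+\se_3).
\end{equation}
At most $3K$ steps follow $t_J$, so $\se_3\le C\,\EE\|v_\tau\|^p$. With \eqref{eq:e2} and the first bound in \eqref{eq:balance}, this shows $\se\le C\|v\|^p$. Hence, by \eqref{eq:onestep},
\begin{equation}\label{eq:bounded}
\max_{t\le N}\EE\|U_tv\|^p\le C\|v\|^p.
\end{equation}

\step{3. The End of the Epoch}
It remains to show that $\se_3=o(\se)$ along the given sequence of lists, uniformly in $v$. Fix an integer $k$. We first claim that
\begin{equation}\label{eq:forget}
\EE\big[\|U_{k,t}x\|^p\,\big|\,\cF_k\big]=o(1),
\end{equation}
uniformly in $x\in\cX$, in $t\ge N/2$ and in the first $k$ entries. Indeed, for fixed $l$, the next $l$ entries converge in law to independent draws from $\nu$. By \eqref{eq:bounded}, all later steps cost at most a constant factor. The limit superior in \eqref{eq:forget} is thus at most $C\sup_x\EE_\nu\|U_lx\|^p$, and we let $l\to\infty$.

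For $N/2\le t<N$ and $0\le i<k$, write $v_t=a+b$, where
\[
a=U_{k,t}v_i,\qquad b=-\sum_{i<u\le k}\ip{x_u}{v_{u-1}}\,U_{k,t}x_u.
\]
The vector $a$ is obtained by skipping $k-i$ entries. By exchangeability, $(a,x_{t+1})$ has the law of $(v_{t-k+i},x_{t-k+i+1})$.

Put $y^2=\sum_{u\le k}\ip{x_u}v^2\le kh_\star\|v\|^2$. Conditionally on $\cF_k$, the $L^p$ norm of $a$ is at most $C_k\|v\|$ by \eqref{eq:bounded}, and that of $b$ is at most $o(1)y$ by \eqref{eq:forget}. Considering $\|b\|\le\|a\|$ and $\|b\|>\|a\|$ separately, we have for $x\in\cX$
\[
\|a+b\|^{p-2}\ip x{a+b}^2\le C\big(\|a\|^{p-2}\ip xa^2+\|a\|^{p-2}\|b\|^2+\|b\|^p\big).
\]
Since $\|v\|^{p-2}\EE y^2=ke_0$, H\"older's inequality gives $e_t\le Ce_{t-k+i}+o(1)e_0$, with $C$ independent of $k$. Averaging over $i$ gives $e_t\le(C/k+o(1))\se$. As $k$ is arbitrary,
\[
\se_3\le3K\max_{t\ge N/2}e_t=o(\se).
\]
Now \eqref{eq:e2} and \eqref{eq:balance} give $\EE\|v_N\|^p\le\|v\|^p-c_1\se/2$ for large $N$. Since $\se\ge e_0$, the theorem follows.
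\end{proof}

\section{Random Reshuffling: The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\theta>\vartheta$. For almost every sequence of datasets there are $\Lambda_m\to\infty$ such that, for large $m$ and all $v\in H_m$, a uniform order satisfies
\[
\PP\big(\|Bv\|\ge2\Lambda_m\|v\|\big)\ge\Lambda_m^{-\theta}.
\]
\end{theorem}
\begin{proof}
Fix $\theta'\in(\vartheta,\theta)$ and a unit vector $v\in H_m$.

\step{1. Successful Runs}
By Lemma \ref{lem:exponent}, choose $T$ and $\Lambda>1$ with
\[
\frac{1-\varrho}{1+\varrho}\,\PP(h>1)\,\PP(|R_T|>2\Lambda)\ge4\Lambda^{-\theta'}.
\]
Say that the run $x_{t+1},\dots,x_{t+T}$ is \emph{successful} if $x_{t+T}$ is a single, $\|x_{t+T}\|>1$, and
\[
|\ip{x_{t+T}}{U_{t,t+T-1}x_t}|>2\Lambda.
\]
The two inequalities are open conditions. By weak convergence and compactness, for large $m$, a run drawn with replacement from the list succeeds with probability at least $3\Lambda^{-\theta'}$, uniformly over $\|x_t\|\ge1$. Removing at most $\varepsilon m$ entries and forbidding repeats changes this probability by $O(T\varepsilon+T^2/m)$. So we can fix $\varepsilon>0$ such that a run succeeds with conditional probability at least $2\Lambda^{-\theta'}$ whenever $t\le\varepsilon m$ and $\|x_t\|\ge1$.

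\step{2. Chaining Runs without Cancellation}
Some entry $x$ has $|\ip xv|\ge\sqrt{\lambda_m/m}$. For large $m$, another entry $x'$ has norm at least $1$ and a direction so close to that of $x$ that $\ip x{x'}\ge\|x\|/2\ge\sqrt{\lambda_m}/2$. Put $k=\lfloor\varepsilon m/(2T)\rfloor$. Let $E$ be the event that the epoch starts with $x,x'$ and continues with $k$ successful runs. Then
\[
\PP(E)\ge N^{-2}(2\Lambda^{-\theta'})^k.
\]
Let $t=2+kT$ and $\mathcal J=\{1\}\cup\{2+iT:0\le i<k\}$. For $\mathcal I\subset\mathcal J$, let $r_{\mathcal I}$ be the residual $\ip{x_t}{U_{t-1}v}$ computed with the factors $A_u$, $u\in\mathcal I$, omitted. Taking the alternating sum over $\mathcal I$ replaces each $A_u$, $u\in\mathcal J$, by the rank-one operator $A_u-I$. On $E$ we therefore have
\[
\Big|\sum_{\mathcal I\subset\mathcal J}(-1)^{|\mathcal I|}r_{\mathcal I}\Big|\ge\frac{\lambda_m}{2\sqrt m}\,(2\Lambda)^k.
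\]
There are $2^{k+1}$ terms. So for some deterministic $\mathcal I$,
\begin{equation}\label{eq:chain}
\PP\Big(x_t\text{ is a single},\ |r_{\mathcal I}|\ge\frac{\lambda_m\Lambda^k}{4\sqrt m}\Big)\ge\frac{\Lambda^{-k\theta'}}{2N^2}.
\end{equation}
Moving the entries in the positions $\mathcal I$ to the end of the epoch preserves the uniform law. Thus, with at least the probability in \eqref{eq:chain}, the epoch meets a residual of this size at a single.

\step{3. The Spike Is Remembered}
By the first identity in \eqref{eq:tele}, this residual is a coordinate of $v-Bv$ in the basis of distinct features. Hence
\[
\|Bv\|\ge\frac{\lambda_m^{3/2}\Lambda^k}{4\sqrt m}-1=:2\Lambda_m.
\]
Since $k$ is proportional to $m$, Lemma \ref{lem:gram} gives $\Lambda_m=\Lambda^{k(1+o(1))}$. The probability in \eqref{eq:chain} is therefore at least $\Lambda_m^{-\theta}$ for large $m$.
\end{proof}

\section{Fixed Orders}\label{sec:fixed}

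Let $\PP_m$ be the law of the training list in a uniform order. Let $\cU$ be the event that its epoch operator has a real eigenvalue greater than $1$. A corresponding eigenvector lies in $H_m$, because $B-I$ has range in $H_m$.

\begin{theorem}\label{thm:once}
If $\varrho>0$ or $D=2$, then $\liminf_{m\to\infty}\PP_m(\cU)>0$.
\end{theorem}

We will add a short string of samples to a long list with epoch operator $B_0$. Let the string have unit features $\phi_t$ and squared norms $h_t$. Let $\Phi$ have columns $\phi_t$, let $\mathsf h={\rm diag}(h_t)$, and let $\mathsf L$ be the strictly lower triangular part of $\Phi^*\Phi$. By \eqref{eq:tele}, the operator of the string is
\[
B_1=I-\Phi M\Phi^*,\qquad M=(I+\mathsf h\mathsf L)^{-1}\mathsf h.
\]
On a finite-dimensional space containing all the features, it follows that
\begin{equation}\label{eq:det}
\det(\mu-B_0B_1)=\det(\mu-B_0)\det(I+Mg),\qquad g=\Phi^*B_0(\mu-B_0)^{-1}\Phi,
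\end{equation}
whenever $\mu$ is not an eigenvalue of $B_0$. If all directions in the string agree and all $h_t=h_\star$, then $M$ is lower triangular with
\begin{equation}\label{eq:ideal}
M_{tt}=h_\star,\qquad M_{tu}=-h_\star^2(1-h_\star)^{t-u-1}\quad(u<t).
\end{equation}

\begin{lemma}[Forcing a Negative Determinant]\label{lem:sign}
There are an odd integer $k$ and $\varepsilon>0$ with the following property. Let $g$ be a real $k\times k$ matrix with all $|g_{ut}|\le30\varepsilon$ and $|g_{1k}|\ge\varepsilon$. After deleting a suitable subset of the first, central and last indices, $\det(I+Mg)\le-1$. Here $M$ is the matrix \eqref{eq:ideal} of the reduced size.
\end{lemma}
\begin{proof}
Let $\gamma=h_\star-1>1$, $k=2l+3$ and $\varepsilon=3\gamma^{-2l}$, with $l$ large. For each of the eight deletions, write $M=M'+M''$. Here $M''$ contains the entries $M_{tu}$ with $u$ before and $t$ after the original centre. Then $M''$ has rank one, $\|M''g\|\le Ck^2$, and $\|M'g\|\le Ck^2\gamma^{-l}$. The determinant formula for a rank-one perturbation gives
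\[
\det(I+Mg)=\det(I+M'g)\Big(1+\tr\big[(I+M'g)^{-1}M''g\big]\Big)=1+\tr(M''g)+o(1)
\]
as $l\to\infty$, uniformly in $g$.

First delete the centre. Take the alternating sum of $\tr(M''g)$ over the four ways to keep or delete the two ends. Only the term involving both ends survives, and it has modulus $h_\star^2\gamma^{2l}|g_{1k}|\ge12$. So one of the four traces has modulus at least $3$. Restoring the centre multiplies this trace by $1-h_\star<-1$. Hence one of the eight traces is at most $-3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:once}]
Take $k$ and $\varepsilon$ from Lemma \ref{lem:sign}. Let $\delta>0$ be a small constant, fixed in Step 3.

\step{1. A Base and a Pool}
Draw a \emph{base} list from $\PP_{m-k}$, with epoch operator $B_0$ and span $H_0$. Independently, draw $k$ directions uniformly from a fixed spherical cap of radius $\delta$. From each we form a \emph{cluster}.
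\begin{itemize}
\item If $\varrho>0$, the cluster is that one direction.
\item If $\varrho=0$ and $D=2$, the cluster consists of eight equally spaced directions starting at the given one. The angular spacings are independent and uniform on $[1/(100km),\,2/(100km)]$.
\end{itemize}
The members of the clusters are called \emph{letters}. Independently, give each letter a \emph{large} weight, drawn from the law of $h$ conditioned on $h>h_\star-\delta$, and a \emph{small} weight, conditioned on $h<\delta$. A letter together with one of its weights is a feature.

In the planar case we work on the event that no base direction, or its antipode, lies in the arc spanned by a cluster. By a union bound, this event has probability at least $1/2$.

\step{2. Choice of $\mu$}
For letters $a,b$, put
\[
g_\mu(a,b)=\ip{\phi(a)}{B_0(\mu-B_0)^{-1}\phi(b)}.
\]
These are rational functions of $\mu$ which vanish at infinity. The determinant of $I-B_0$ on $H_0$ is a polynomial in the squared norms of the base examples. It is not identically zero, since $I-B_0=h\sum_t\phi_t\otimes\phi_t+O(h^2)$ when they all equal a small $h$. So it is almost surely non-zero.

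On $H_0^\perp$ we have $B_0=I$, and almost surely $\phi(a)\notin H_0$ by Lemma \ref{lem:gram}. It follows that
\begin{equation}\label{eq:pole}
g_\mu(a,a)\to\infty\qquad\text{as }\mu\downarrow1.
\end{equation}
If $\varrho>0$, there is therefore an interval of $\mu>1$ on which $\max_{a,b}|g_\mu(a,b)|\in[\varepsilon,2\varepsilon]$.

In the planar case we need a large entry with $a\ne b$. The vector $B_0(\mu-B_0)^{-1}\phi(b)$ lies in $H_0+\RR\phi(b)$. Consider its inner product with the unit feature at angle $\beta$. By \eqref{eq:kappa}, on each side of $b$ within its cluster this is a linear combination of
\[
\cos\beta,\quad\sin\beta,\quad\beta\cos\beta,\quad\beta\sin\beta.
\]
Its values at spacing $\rho$ thus obey the recurrence with characteristic polynomial $(z^2-2z\cos\rho+1)^2$. Each letter has four neighbours on one side, so
\[
|g_\mu(b,b)|\le15\max_{a\ne b}|g_\mu(a,b)|.
\]
By \eqref{eq:pole}, there is an interval of $\mu>1$ on which the largest off-diagonal modulus lies in $[\varepsilon,2\varepsilon]$.

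In both cases we obtain $\mu>1$, not an eigenvalue of $B_0$, and letters $a,b$ such that
\begin{equation}\label{eq:choice}
|g_\mu(a,b)|\ge\varepsilon,\qquad\max|g_\mu|\le30\varepsilon,
\end{equation}
where $a=b$ is possible only if $\varrho>0$.

\step{3. Two Strings of Opposite Sign}
Form a string of length $k$ which begins with $a$ and ends with $b$. In between, place the first letters of $k-2$ other clusters. Use the large weights. By \eqref{eq:choice}, Lemma \ref{lem:sign} applies; make the deletions it prescribes. Then append first letters of unused clusters, with their small weights, until the string has exactly $k$ distinct letters. As a second string, take the first letter of every cluster, with its small weight.

The determinant $\det(I+Mg)$ is a polynomial in the weights, the entries of $\mathsf L$ and the entries of $g$. The last are bounded by $30\varepsilon$, and a letter of weight zero has no effect. We can therefore fix $\delta$, independently of the base and of large $m$, so that this determinant is negative for the first string and positive for the second.

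By \eqref{eq:det}, for one of the two strings the characteristic polynomial of $B_0B_1$ is negative at $\mu$. It then has a real root greater than $\mu$. So the list made of that string followed by the base lies in $\cU$.

The construction can produce only boundedly many \emph{patterns}, meaning sequences of letter indices marked large or small. For a fixed pattern, let $\QQ$ be the law of the list it forms with the base. We have shown that
\begin{equation}\label{eq:planted}
\sum_{\text{patterns}}\QQ(\cU)\ge\frac12.
\end{equation}

\step{4. Comparison with the True Law}
Fix a pattern of length $k'$. Then $k'=k+1$ if a letter is repeated, and $k'=k$ otherwise. Under $\PP_m$, there are $m(m-1)\cdots(m-k+1)$ ways to assign examples to its letters. Each assignment has the required multiplicities with probability at least $c$. It then fills the first $k'$ places in the required order with probability at least $(2m)^{-k'}$, whatever the other multiplicities are. The remaining entries are uniformly ordered.

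Under $\QQ$, the $k$ added features have density at most $C$ with respect to $\nu^{\otimes k}$, unless two distinct letters come from one cluster. In that case the density is at most $Cm$, and $k'=k$. In particular, $\QQ\le C\,\PP_m$ if no cluster is used twice.

For the other patterns, call two entries \emph{twins} if they are copies of one example (when $\varrho>0$), or if their directions are within angle $1/m$ (when $\varrho=0$). Let $E_t$ be the event that entry $t$ has a twin among the next $k$ entries, read cyclically. The preceding count gives
\[
\QQ\le Cm\,\mathbf 1_{E_1}\PP_m.
\]
Put $W=\sum_t\mathbf 1_{E_t}$. This is bounded by a sum of $O(m)$ indicators, one for each duplicated example or, when $\varrho=0$, for each pair of nearby positions. Each has probability $O(1/m)$, and any two have joint probability $O(1/m^2)$. Hence $\EE_mW^2\le C$.

Both $\PP_m$ and $\cU$ are invariant under cyclic rotation of the list, since rotation preserves the spectrum of $B$. Therefore
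\[
\QQ(\cU)\le Cm\,\EE_m[\mathbf 1_{\cU}W/N]\le C\,\PP_m(\cU)^{1/2}.
\]
This final bound holds for every pattern, and \eqref{eq:planted} completes the proof.
\end{proof}

The corresponding statement for flip-flop is deterministic.

\begin{proposition}\label{prop:flip}
Suppose that the entries of a list are linearly independent and that one has $h>2$. Then the operator of a forward epoch followed by a backward epoch has an eigenvalue greater than $1$.
\end{proposition}
\begin{proof}
Each $A_t$ is symmetric, so the operator is $B^*B$. By \eqref{eq:energy},
\[
\|Bv\|^2-\|v\|^2=\sum_t(h_t-2)r_t^2,\qquad r_t=\ip{x_t}{U_{t-1}v}.
\]
By \eqref{eq:tele}, $(r_t)$ is a unit triangular transform of $(\ip{x_t}v)$. So every residual vector arises from some $v\in H_m$. Choose one supported on an entry with $h_t>2$.
\end{proof}

\section{Extension to Finite Width}\label{sec:width}

\begin{proof}[Proof of Theorem \ref{thm:main}]
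Fix a dataset with non-zero, pairwise non-parallel distinct inputs. Constants may now depend on it, but not on $n$. Represent the errors of the network by the unique $v\in H_m$ with
\[
\ip{x_j}v=\sqrt\eta\,(F(\Theta;X_j)-y_j)\qquad\text{for every distinct example }j.
\]
Then $\ell(\Theta)$ is comparable to $\|v\|^2$. Let $V_k$ be this vector after $k$ epochs. The initial vector $V_0$ has moments bounded in $n$, and converges in law to a Gaussian. The limit is non-degenerate, because the functions $w\mapsto\sigma(w\cdot X_j)$ have kinks on different hyperplanes and so are linearly independent.

\step{1. The Lazy Region}
Write $\Theta_0=(a_r,w_r)_r$ for the initial parameters, and suppose that $\|\Theta-\Theta_0\|\le b\sqrt n$. At most $bn$ neurons have moved by more than $\sqrt b$. Any other neuron can change its activation at a unit input $\omega$ only if $|w_r\cdot\omega|\le\sqrt b$. Hence, for any choice of $\sigma'(0)\in[0,1]$,
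\[
\|\nabla F(\Theta;\omega)-\nabla F(\Theta_0;\omega)\|^2\le2b^2+2\sqrt b+\frac2n\sum_ra_r^2\,\mathbf 1\big\{|w_r\cdot\omega|\le\sqrt b\text{ or }a_r^2>b^{-1/2}\big\}.
\]
The last term has mean tending to zero with $b$. Apply Bernstein's inequality to it and to the initial kernel. For every $\varepsilon>0$ we obtain $b>0$ such that, outside an event of probability $Ce^{-cn}$,
\[
\big|\eta\ip{\nabla F(\Theta;X_i)}{\nabla F(\Theta';X_j)}-\ip{x_i}{x_j}\big|\le\varepsilon
\]
for all $i,j$ and all $\Theta,\Theta'$ in the ball. We discard the exceptional event.

In the ball, a step moves $\Theta$ by at most $C\|v\|$. Integrating along the step shows that it maps $v$ to $A(x)v+O(\varepsilon\|v\|)$. For a small $b'>0$, let
\[
k_\star=\inf\Big\{k:\sum_{j\le k}\|V_j\|\ge b'\sqrt n\Big\}.
\]
By induction, for $k<k_\star$ the parameters stay in the ball during epoch $k+1$. In that epoch $\|v\|\le C\|V_k\|$, and
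\begin{equation}\label{eq:perturb}
\|V_{k+1}-B^{(k+1)}V_k\|\le C\varepsilon\|V_k\|,
\end{equation}
where $B^{(k+1)}$ is the epoch operator and $C$ does not depend on $\varepsilon$.

\step{2. Random Reshuffling}
Take $2\le p<\vartheta$ and a dataset for which Theorem \ref{thm:upper} holds. The features span $H_m$, so that theorem gives a strict contraction of the $p$-th moment on $H_m$. For small $\varepsilon$, \eqref{eq:perturb} gives $\rho<1$ with
\[
\EE\big[\|V_k\|^p\mathbf 1_{k\le k_\star}\big]\le C\rho^k.
\]
Thus $\sum_{k\le k_\star}\|V_k\|$ is bounded in $L^p$. A large spike forces this sum to exceed $c\sqrt n$, whether or not $k_\star$ is finite. Hence $\PP(\mathcal S_n)\le Cn^{-p/2}$.

For the lower bound, take $\theta>\vartheta$ and a dataset for which Theorem \ref{thm:lower} holds with $\Lambda_m\ge2$. By \eqref{eq:perturb}, each epoch before $k_\star$ multiplies the norm by at least $\Lambda_m$ with conditional probability at least $\Lambda_m^{-\theta}$. Also $\|V_0\|\ge1$ with probability bounded below. If every epoch gains this factor, then
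\[
k_\star\le\frac{\log n}{2\log\Lambda_m}+C,\qquad\|V_{k_\star}\|\ge\frac{b'\sqrt n}2.
\]
So $\PP(\mathcal S_n)\ge cn^{-\theta/2}$ for small $\zeta$. Choosing $p$ and $\theta$ within $\delta$ of $\vartheta$ proves a).

\step{3. Fixed Orders}
For flip-flop, count two epochs as one. By Theorem \ref{thm:once} and Proposition \ref{prop:flip}, it suffices to show that $\PP(\mathcal S_n)\to1$ whenever the fixed epoch operator $B$ has an eigenvalue greater than $1$.

Split $H_m=H^+\oplus H^-$ according to whether the eigenvalues have modulus greater than $1$ or not. There are $\gamma>0$ and norms $|\cdot|$ on these spaces with
\[
|Bv^+|\ge(1+3\gamma)|v^+|,\qquad|Bv^-|\le(1+\gamma)|v^-|.
\]
For small $\varepsilon$, \eqref{eq:perturb} preserves the cone $\{|v^+|\ge|v^-|\}$ until time $k_\star$, and within it multiplies $|v^+|$ by at least $1+2\gamma$.

The Gaussian limit of $V_0$ almost surely has a non-zero component in $H^+$. For fixed $k$, Step 1 with arbitrarily small $\varepsilon$ shows that $V_k-B^kV_0\to0$ in probability. So, for a large fixed $k$ and all large $n$, with probability as close to one as we wish, $V_k$ is a non-zero vector in the cone and $\sum_{j\le k}\|V_j\|\le b'\sqrt n/2$. From then on the growth is geometric. Thus $k_\star<\infty$ and $\|V_{k_\star}\|\ge c\sqrt n$, with $c$ independent of $k$. This proves b) and c).
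\end{proof}

\begin{thebibliography}{99}\small
\bibitem{CE} D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. \emph{J. Mach. Learn. Res.} 26(134):1--46, 2025.
\bibitem{Cos} S. Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. \emph{Electron. J. Probab.} 28, 2023.
\bibitem{DM} E. Damek and S. Mentemeier. Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.
\bibitem{DABR} C. De Sa, T. D. Ahle, Y. Bulatov and C. R\'e. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271.
\bibitem{DZPS} S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{GH} B. Gess and D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079.
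\bibitem{GSZ} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli and L. Zhu. The heavy-tail phenomenon in SGD. \emph{ICML}, 2021.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{HNTW} D. Huang, J. Niles-Weed, J. Tropp and R. Ward. Matrix concentration for products. \emph{Found. Comput. Math.} 22, 2022.
\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{Kes} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131:207--248, 1973.
\bibitem{LBD} A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein and G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
\bibitem{MKR} K. Mishchenko, A. Khaled and P. Richt\'arik. Random reshuffling: simple analysis with vast improvements. \emph{NeurIPS}, 2020.
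\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22:1679--1706, 1994.
\bibitem{RLP} S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: is random optimal? \emph{ICLR}, 2022.
\bibitem{Var} R. S. Varga. \emph{Matrix Iterative Analysis}. Second edition, Springer, 2000.
\bibitem{VKY} M. Velikanov, D. Kuznedelev and D. Yarotsky. A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta. \emph{ICLR}, 2023.
\bibitem{WYS} D. X. Wu, C. Yun and S. Sra. On the training instability of shuffling SGD with batch normalization. \emph{ICML}, 2023.
\bibitem{WME} L. Wu, C. Ma and W. E. How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. \emph{NeurIPS}, 2018.
\bibitem{YSJ} C. Yun, S. Sra and A. Jadbabaie. Open problem: can single-shuffle SGD be better than reshuffling SGD and GD? \emph{COLT}, 2021.
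\bibitem{ZLR} L. Zhu, C. Liu, A. Radhakrishnan and M. Belkin. Catapults in SGD: spikes in the training loss and their impact on generalization through feature learning. \emph{ICML}, 2024.
\end{thebibliography}

\end{document}
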